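# Complete Orientation Rules for Triple and Higher-Order Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xor-type mechanisms violate faithfulness, but they leave dependencies among three or more variables that carry causal information. Marx, Gretton and Mooij gave a sound orientation rule for such triples. We replace it by a peeling rule for interactions of any order and prove that it is sound and complete under the causal Markov condition alone. In time polynomial in the number of given dependence statements, it finds every arrow, ancestral relation and Markov blanket member that these statements and the known non-adjacencies imply. We also show that the Markov blanket is not identifiable under the assumptions of their recovery theorem, and we give the sharp bounds that hold instead. For networks with isolated parities, the rule returns exactly the graphs compatible with the whole distribution. For other networks of bounded degree, linearly many independence tests decide whether it does. Achieving this exactness for every distribution is coNP-hard.

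## 1 INTRODUCTION

We study what the independencies of a distribution $P$ reveal about its causal graph $G$ when faithfulness fails. The standard example is a noisy xor $X\to Y\leftarrow Z$ of two fair coins. The three variables are pairwise independent, so the PC algorithm (Spirtes et al., 2000) deletes both edges.

Marx et al. (2021) introduced 2-adjacency faithfulness to cover this case. Their Theorem 2 proves that a rule for locating colliders among such triples is sound. Their Theorem 3 states that a modified Grow and Shrink (GS) algorithm (Margaritis and Thrun, 2000) recovers Markov blankets. They leave the discovery of whole networks open and suggest combining their rule with propagation rules like those of Meek (1995).

In this paper, we strengthen their soundness theorem to a soundness and completeness theorem for interactions of every order. After fixing notation in Section 2, we show in Section 3 that the suggested combination misses identifiable colliders, and that the blanket theorem does not hold as stated. Section 4 turns dependence statements into constraints on the causal order. Section 5 contains our main result: these constraints describe exactly the DAGs that can produce the statements. In Section 6, we derive polynomial-time procedures for arrows and Markov blankets. Section 7 examines when the remaining independencies of $P$ can add anything. All results concern the population distribution.

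## 2 GRAPHS, ORDERS AND INDEPENDENCE

### 2.1 Causal Graphs and Orders

Let $G$ be a directed acyclic graph (DAG) on a set $\mathbf V$ of $n$ random variables. We assume that there are no hidden confounders and no selection. The *family* of $Y$ consists of $Y$ and its parents $\mathrm{Pa}(Y)$. The ancestors $\mathrm{An}(\mathbf R)$ of a set include the set itself. The *Markov blanket* $\mathrm{MB}(T)$ contains the other nodes that share a family with $T$. A node $Y\in\mathbf A$ is the *head* of $\mathbf A$ if all other nodes of $\mathbf A$ are parents of $Y$.

For a linear order $\pi$ of $\mathbf V$, let $\mathrm{Pre}_\pi(Y)$ be the set of nodes before $Y$. For an undirected graph $K$, let $K_\pi$ be the DAG that directs each edge of $K$ towards its later endpoint.

### 2.2 Independence and the Markov Condition

The causal Markov condition (CMC) says that $P$ is Markov to $G$, that is, $d$-separations imply independencies. We abbreviate $X\perp \mathbf A\setminus\mathbf B\mid\mathbf B$ to $X\perp\mathbf A\mid\mathbf B$ and use the semi-graphoid axioms freely. For any topological order $\pi$ of $G$, the distribution is Markov to $G$ if and only if

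$$Y\perp \mathrm{Pre}_\pi(Y)\mid \mathrm{Pa}(Y)\quad\text{for all }Y\in\mathbf V \tag{1}$$

(Lauritzen et al., 1990). Such a DAG is *SGS-minimal* if $P$ is not Markov to any proper subgraph.

## 3 2-ADJACENCY FAITHFULNESS AND WHAT IT LEAVES OPEN

We state the notions of Marx et al. (2021) directly for arbitrary order.

**Definition 1 (Association, Block).** A set $\mathbf A$ of at least two nodes is an *association* if $X\not\perp Z\mid\mathbf S$ for all distinct $X,Z\in\mathbf A$ and all $\mathbf S$ with $\mathbf A\setminus\{X,Z\}\subseteq\mathbf S\subseteq\mathbf V\setminus\{X,Z\}$. A *block* of $Y$ is an inclusion-minimal set $\mathbf B\subseteq\mathbf V\setminus\{Y\}$ such that $\mathbf B\cup\{Y\}$ is an association.

Blocks of sizes one and two are their 1-associations and strict 2-associations.

**Definition 2 (Faithfulness of Order $k$).** The pair $(G,P)$ satisfies

- *$k$-adjacency faithfulness* if every neighbour of every node $Y$ lies in a block of $Y$ of size at most $k$;
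- *$k$-collider faithfulness* if $\mathbf B\cup\mathbf B'\cup\{Y\}$ is an association whenever $\mathbf B,\mathbf B'\subseteq\mathrm{Pa}(Y)$ are disjoint blocks of $Y$ of size at most $k$.

For $k=2$, these are their 2-adjacency faithfulness and their Assumption 1. They also require the block to lie in $\mathrm{MB}(Y)$, which follows from CMC by Lemma 1 below. Let $K^{(k)}$ join two nodes if each lies in a block of size at most $k$ of the other. Then $k$-adjacency faithfulness says that $K^{(k)}$ contains the skeleton of $G$.

Their orientation rule takes disjoint blocks $\mathbf X,\mathbf Z$ of $Y$, of size at most two, with no edge between them.

- **Rule i).** If $\mathbf X\cup\mathbf Z\cup\{Y\}$ is an association, then $\mathbf X\to Y\leftarrow\mathbf Z$.
- **Rule ii).** If all $X\in\mathbf X$ and $Z\in\mathbf Z$ are dependent given every set that contains the rest of $\mathbf X\cup\mathbf Z$ and omits $Y$, then $\mathbf X\to Y\leftarrow\mathbf Z$ is not in $G$.

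Their *2-orientation faithfulness* assumes the converses of both implications.

### 3.1 Colliders Forced From a Distance

**Example 1.** Let $m\ge4$. Suppose that the associations are the pairs $\{X_i,X_{i+1}\}$ for $1\le i<m$ and the triple $\{X_1,X_m,Y\}$. Assume 2-adjacency faithfulness, and let rule ii) apply at every $X_i$.

Rule i) applies nowhere, so Meek's rules have no arrow to start from. However, the last node of the causal order is the head of every association that contains it. By rule ii), this node is none of the $X_i$. Hence $X_1\to Y\leftarrow X_m$.

Supplementary Material S.1 verifies this example and the following ones.

### 3.2 Overlapping Triples

**Example 2.** Let $X,Z,U_1,U_2$ be fair coins and let $E_1,E_2$ equal one with probability $1/4$, all independent. We observe $X$, $Z$, $U=(U_1,U_2)$ and

$$Y=(X\oplus U_1\oplus E_1,\ Z\oplus U_2\oplus E_2).$$

Let $G_1$ have arrows from $X,U,Z$ to $Y$. Let $G_2$ have arrows from each of $U,Y$ to each of $X,Z$.

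**Proposition 1.** *Both DAGs in Example 2 satisfy CMC, 2-adjacency faithfulness, 2-collider faithfulness, 2-orientation faithfulness and SGS-minimality. The blanket of $X$ is $\{U,Y,Z\}$ in $G_1$ and $\{U,Y\}$ in $G_2$.*

Thus no algorithm has the guarantee stated in Theorem 3 of Marx et al. Their proof applies Assumption 1 to the blocks of a child that contain the target and a spouse, and these blocks need not be disjoint.

The example also refutes two of their conjectures. First, $G_2$ has more edges than $G_1$, so 2-adjacency faithfulness and SGS-minimality do not imply frugality (Forster et al., 2018). Second, if $G_2$ is the true graph, the Sparsest Permutation algorithm (Raskutti and Uhler, 2018) finds neither of its colliders, although 2-orientation faithfulness holds.

### 3.3 Related Approaches

Ramsey et al. (2006) treat orientation under ordinary adjacency faithfulness. Three recent papers address xor-type relations. Lee et al. (2026) recover Markov blankets under a different relaxation, $k$-order faithfulness, and do not address orientation. Ramazi and Kalantari (2026) return a class of candidate DAGs under minimal-dependence faithfulness and an accompanying orientation condition. Our Theorem 1 needs no orientation condition. Hourican et al. (2026) compute all SGS-minimal, 2-adjacency faithful DAGs of small models by searching over DAGs or orders. Theorem 4 certifies when this search can be avoided, and Theorem 5 shows that their target is intractable in general.

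Several of our tools are known. Sets with a head are those on which the characteristic imset equals one (Hemmecke et al., 2010). Dor and Tarsi (1992) remove sinks to orient a known skeleton. Our order constraints are AND/OR precedence constraints (Möhring et al., 2004), and Lemma 3 collects standard properties of the resulting antimatroids (Korte et al., 1991). Products of distributions are a standard way to combine dependencies (Geiger and Pearl, 1993), and our swap arguments follow the idea of covered edge reversals (Chickering, 1995). Our contribution is that higher-order dependence statements translate into such constraints without loss, even when the skeleton is unknown.

## 4 HEADS AND MEDIATORS

Theorem 1 of Marx et al. shows that an association of three nodes has a head. Their argument works for every size, and the statement has a converse.

**Lemma 1.** *A set of at least two nodes is an association if and only if it has a head in every DAG to which $P$ is Markov.*

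The head is necessarily the last node of the set in every topological order.

Next, we extend the premise of rule ii) to sets that may overlap or be partly adjacent. From now on, $K$ is an undirected graph known to contain the skeleton. It may be $K^{(k)}$, or it may come from background knowledge.

**Definition 3 (Mediation).** Let $\mathbf A,\mathbf B$ be associations containing $Y$, and let $\mathbf C=(\mathbf A\cup\mathbf B)\setminus\{Y\}$. We call $(\mathbf A,\mathbf B,Y)$ a *mediation* if for each $X\in\mathbf C$ there is another node $Z\in\mathbf C$, not adjacent to $X$ in $K$, such that

$$X\not\perp Z\mid\mathbf S\quad\text{whenever}\quad\mathbf C\setminus\{X,Z\}\subseteq\mathbf S\subseteq\mathbf V\setminus\{X,Z,Y\}.$$

**Lemma 2.** *Let $P$ be Markov to a DAG whose skeleton lies in $K$, and let $(\mathbf A,\mathbf B,Y)$ be a mediation. Then $Y$ is not the last node of $\mathbf A\cup\mathbf B$ in any topological order.*

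These lemmas and the results below are proved in Supplementary Material S.2 and S.3.

## 5 ORIENTATION

Our input, the *evidence*, consists of $K$, any list $\mathcal A$ of associations, and any list of mediations formed from members of $\mathcal A$. A DAG is *consistent* if its skeleton lies in $K$ and some distribution that is Markov to it satisfies all listed statements. A conclusion follows from the evidence and CMC precisely when it holds in every consistent DAG.

**Definition 4 (Peeling Rule).** A *veto* is a pair $(\mathbf D,Y)$ with $Y\in\mathbf D$. It forbids $Y$ to be the last node of $\mathbf D$. The evidence gives the vetoes

- **i)** $(\mathbf A,Y)$, if $Y\in\mathbf A\in\mathcal A$ and some other node of $\mathbf A$ is not adjacent to $Y$ in $K$;
- **ii)** $(\mathbf A\cup\mathbf B,Y)$, for each listed mediation $(\mathbf A,\mathbf B,Y)$.

An order is *feasible* if it respects all vetoes. A node $Y\in\mathbf W$ is *removable* from $\mathbf W$ if no veto $(\mathbf D,Y)$ has $\mathbf D\subseteq\mathbf W$. The set $\mathrm{core}(\mathbf R)$ is what remains of $\mathbf V$ after deleting removable nodes outside $\mathbf R$, one at a time, for as long as possible.

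For an order $\pi$, let $L_\pi$ be the DAG that has, for each $\mathbf A\in\mathcal A$, arrows into the last node of $\mathbf A$ from its other nodes.

**Theorem 1 (Soundness and Completeness).** *Suppose that some DAG is consistent with the evidence.*

*(a) A DAG $G$ is consistent if and only if $L_\pi\subseteq G\subseteq K_\pi$ for a feasible order $\pi$.*

*(b) A single strictly positive discrete distribution satisfies the evidence and is Markov to all consistent DAGs.*

*(c) For every $\mathbf R\subseteq\mathbf V$, the set $\mathrm{core}(\mathbf R)$ consists exactly of the nodes that are ancestors of $\mathbf R$ in every consistent DAG.*

The soundness theorem of Marx et al. is the "only if" part of (a) when $K$ lacks just the edges between two blocks $\mathbf X$ and $\mathbf Z$. In their rule i), every node of $\mathbf X\cup\mathbf Z\cup\{Y\}$ other than $Y$ is vetoed. In their rule ii), $Y$ is vetoed. Part (b) shows that no method can safely conclude more from the same evidence, because all remaining DAGs can generate the very same data.

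In Example 1, only $Y$ is removable from $\mathbf V$, which identifies the collider. If we drop the mediation at any inner node $X_i$, the path can be peeled outwards from $X_i$, and all three heads become possible. Hence rules that inspect boundedly many statements at a time and pass on only arrows cannot find this collider for all $m$.

### 5.1 Adding Collider Faithfulness

Under collider faithfulness, the absence of an association is informative too. Let $\mathcal A^{(k)}(P)$ contain all associations with at most $2k+1$ nodes. We call $G$ *$k$-consistent* if $(G,Q)$ satisfies CMC, $k$-adjacency faithfulness and $k$-collider faithfulness for some $Q$ with $\mathcal A^{(k)}(Q)=\mathcal A^{(k)}(P)$. In place of the vetoes ii), we use

- **iii)** $(\mathbf B\cup\mathbf B'\cup\{Y\},Y)$, if $\mathbf B,\mathbf B'$ are disjoint blocks of $Y$ of size at most $k$ and this union is not an association.

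**Theorem 2.** *Let $K=K^{(k)}$ and $\mathcal A=\mathcal A^{(k)}(P)$, and use the vetoes i) and iii). Then Theorem 1 holds with "$k$-consistent" in place of "consistent". The distribution $Q$ in (b) satisfies $\mathcal A^{(k)}(Q)=\mathcal A^{(k)}(P)$.*

For a faithful model, all blocks are singletons and $L_\pi=K_\pi$. The vetoes then force the unshielded colliders and forbid new ones, so we obtain the Markov equivalence class (Verma and Pearl, 1990).

## 6 IMPLEMENTATION

From here on, "consistent" refers to either theorem. Algorithm 1 computes the core. Any system of vetoes has a feasible order if and only if $\mathrm{core}(\emptyset)=\emptyset$.

> **Algorithm 1: Peeling**
>
> **input:** vetoes, protected set $\mathbf R$
>
> 1. $\mathbf W\leftarrow\mathbf V$
> 2. **while** some $Y\in\mathbf W\setminus\mathbf R$ has no veto $(\mathbf D,Y)$ with $\mathbf D\subseteq\mathbf W$ **do** $\mathbf W\leftarrow\mathbf W\setminus\{Y\}$
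> 3. **return** $\mathbf W$

**Corollary 1.** *Suppose that a consistent DAG exists. Each of the following is decided by one run of Algorithm 1, in time polynomial in $n$ and the size of the evidence.*

1. *Some consistent DAG contains $X\to Y$ if and only if $X,Y$ are adjacent in $K$ and $Y\notin\mathrm{core}(\{X\})$.*
2. *Every consistent DAG contains $X\to Y$ if and only if no feasible order remains after adding the vetoes $(\mathbf A,Y)$ for all $\mathbf A\in\mathcal A$ containing $X$ and $Y$.*
3. *Some consistent DAG has $X\in\mathrm{MB}(T)$ if and only if, in $K$, the nodes $X,T$ are adjacent or have a common neighbour outside $\mathrm{core}(\{X,T\})$.*
4. *Every consistent DAG has $X\in\mathrm{MB}(T)$ if and only if no feasible order remains after adding the vetoes $(\mathbf A\cup\mathbf B,Y)$ for all $\mathbf A,\mathbf B\in\mathcal A$, possibly equal, with $X\in\mathbf A$, $T\in\mathbf B$ and $Y\in\mathbf A\cap\mathbf B$.*

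Let $\mathrm{MB}^+(T)$ and $\mathrm{MB}^-(T)$ be the sets given by items 3 and 4 for $k$-consistent DAGs. They yield a corrected blanket theorem, which for $k=2$ has the original assumptions.

**Corollary 2.** *Under CMC, $k$-adjacency faithfulness and $k$-collider faithfulness,*

$$\mathrm{MB}^-(T)\subseteq\mathrm{MB}(T)\subseteq\mathrm{MB}^+(T),$$

*and no tighter bounds follow from $\mathcal A^{(k)}(P)$. The lower bound equals $\mathrm{MB}(T)$ if every spouse of $T$ shares a member of $\mathcal A^{(k)}(P)$ with $T$.*

The last condition covers the cases treated in the proof of Marx et al. The lower bound can also be exact without it.

**Example 3.** Add a parent $W$ of $Y$ to $G_1$ in Example 2. Using fresh coins, add noisy parities on $\{W,Y\}$, $\{X,U,W,Y\}$ and $\{Z,U,W,Y\}$. The only neighbour of $W$ in $K^{(2)}$ is $Y$, so $Y$ must be the head of both four-node sets. Therefore $Z\in\mathrm{MB}^-(X)$, and we recover the whole blanket of $X$.

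In this example, $X$ and $Z$ are independent given all other nodes. The shrink phase of GS therefore cannot end with the true blanket. The same independence violates the assumption of Lee et al. (2026) for every order. Conversely, CMC allows us to add to $\mathrm{MB}^-(T)$ all nodes that depend on $T$ given the rest. The resulting set is also exact under their assumption.

The running times do not include collecting the evidence, whose definition quantifies over all conditioning sets, as in Marx et al. If $G$ has in-degree at most $d$, our soundness proofs for statements on at most $2k+1$ nodes use only conditioning sets of size at most $d+2k$. When the statements and assumptions are restricted to such sets, peeling remains sound and needs $n^{O(d+k)}$ tests.

## 7 COMPLETENESS FOR THE WHOLE DISTRIBUTION

So far, completeness was relative to the evidence. Other dependencies of $P$ might exclude further graphs. We call the rule *exact for $P$* if $P$ is Markov to every consistent DAG. The consistent DAGs are then precisely those that satisfy the assumptions together with $P$. By Lemma 1, the SGS-minimal ones are the graphs $L_\pi$ with $\pi$ feasible.

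Exactness is automatic for isolated parities. Call $\mathbf B\cup\{Y\}$ an *atom* if $\mathbf B$ is a block of $Y$ of size at most $k$.

**Theorem 3.** *Assume CMC and $k$-collider faithfulness, and let each $\mathrm{Pa}(Y)$ be a union of blocks of $Y$ of size at most $k$. Suppose that for every atom $\mathbf A$ with at least three nodes,*

1. *the variables in each proper subset of $\mathbf A$ are mutually independent, and*
2. *no node outside $\mathbf A$ is adjacent in $K^{(k)}$ to two nodes of $\mathbf A$.*

*Then the rule of Theorem 2 is exact for $P$. Moreover, $G$ has the fewest edges among all DAGs to which $P$ is Markov.*

This class contains all faithful models and allows any number of parities. Outside it, exactness can be tested. Let $N(Y)$ denote the neighbours of $Y$ in $K$, and let $\Delta$ be the maximum degree of $K$.

**Theorem 4.** *Let $P$ be Markov to some consistent DAG. The rule is exact for $P$ if and only if*

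$$Y\perp \mathrm{Pre}_\pi(Y)\cap\big(N(X)\cup N(Y)\big)\ \big|\ \mathrm{Pa}_{L_\pi}(Y) \tag{2}$$

*for all feasible $\pi$, all $Y$ and all $X\in N(Y)\cup\{Y\}$. These are at most $n(\Delta+1)4^\Delta$ distinct statements, each on at most $2\Delta+1$ variables. They can be listed with at most $n(\Delta+1)4^\Delta$ runs of Algorithm 1.*

### 7.1 Failures of Exactness

Unless P = NP, no polynomial-time procedure is exact for all distributions. Call a DAG *admissible* if, together with $P$, it satisfies CMC, 2-adjacency faithfulness, and any fixed selection of 2-collider faithfulness, 2-orientation faithfulness and SGS-minimality.

**Theorem 5.** *It is coNP-hard to decide whether a given node is the head of a given three-node association in all admissible DAGs. This holds even if $P$ is strictly positive, the numbers of states and the degrees in $K^{(2)}$ are bounded, and an independence oracle is available. The input may be a Bayesian network whose DAG satisfies all five assumptions.*

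Under ordinary adjacency and orientation faithfulness, the equivalence class of a bounded-degree DAG can be found in polynomial time (Ramsey et al., 2006). Passing from pairs to triples therefore changes the complexity of the problem. The related hardness theorem of Chickering et al. (2004) concerns minimizing the number of parameters and does not impose these assumptions.

## 8 CONCLUSION

We gave a sound and complete orientation rule for associations of every order. It yields all implied arrows and causes, as well as sharp bounds on Markov blankets. For isolated parities it extracts everything that the distribution identifies. For other models of bounded degree this property can be tested efficiently, but attaining it in all cases is coNP-hard. Finite-sample guarantees and an extension to hidden confounders remain open.

## SUPPLEMENTARY MATERIAL

### S.1 Constructions and Examples in Detail

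A *layer* is a joint distribution of finite-valued variables indexed by $\mathbf V$, in which unmentioned nodes are constant. To *stack* layers, we draw them independently and let each node be the tuple of its values. Conditional mutual information adds over layers. Hence an independence holds in the stack if and only if it holds in every layer. In particular, the stack is Markov to a DAG if every layer is.

**Parity layers.** In $\mathrm{Par}(\mathbf A)$, each $X\in\mathbf A$ carries a sign $s_X\in\{-1,1\}$, with joint density proportional to $1+\frac12\prod_{X\in\mathbf A}s_X$.

- **(P1)** $X\not\perp Z\mid\mathbf S$ if and only if $\{X,Z\}\subseteq\mathbf A\subseteq\mathbf S\cup\{X,Z\}$.
- **(P2)** The layer is Markov to every DAG in which $\mathbf A$ has a head.

Indeed, every proper subset of $\mathbf A$ is uniform, and the density of two signs given the others is proportional to $1\pm\frac12s_Xs_Z$. For (P2), draw the other signs uniformly and then draw the sign of the head given them.

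**Mediation layers.** Let $Y\in\mathbf A\cap\mathbf B$ and $\mathbf C=(\mathbf A\cup\mathbf B)\setminus\{Y\}$. In $\mathrm{Med}(\mathbf A,\mathbf B,Y)$, the node $Y$ carries one sign $y$. Every node of $\mathbf A\setminus\{Y\}$ carries an $\mathbf A$-sign, and every node of $\mathbf B\setminus\{Y\}$ carries a separate $\mathbf B$-sign. Let $\alpha$ and $\beta$ be the products of these two groups of signs. The density is proportional to

$$\left(1+\tfrac12y\alpha\right)\left(1+\tfrac12y\beta\right)=1+\tfrac12y\alpha+\tfrac12y\beta+\tfrac14\alpha\beta .$$

- **(M1)** Any two nodes of $\mathbf C$ are dependent given every set that contains the rest of $\mathbf C$ and omits $Y$.
- **(M2)** The layer is Markov to every DAG in which $\mathbf A$ and $\mathbf B$ have heads that are not both $Y$.
- **(M3)** A set containing none of $\mathbf A,\mathbf B,\mathbf C$ is uniformly distributed. Two nodes that lie neither both in $\mathbf A$ nor both in $\mathbf B$ are independent given all other nodes.

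Summing over $y$ leaves $1+\frac14\alpha\beta$, which gives (M1). For (M2), use $\frac12(1+\frac12y\alpha)$ as the conditional law of the $\mathbf A$-sign of the head of $\mathbf A$, or of $y$ if this head is $Y$. Do the same for $\mathbf B$. The two laws govern different signs and depend only on parents. Drawing all other signs uniformly gives a factorization along the DAG. The two parts of (M3) follow from the expanded and the factored density, respectively.

**Example 1.** Stack the parity layers of the stated sets and, for each $X_i$, the mediation layer of the two sets containing it. By (P2) and (M2), the stack is Markov to the chain $X_1\to\dots\to X_m$ with $X_1\to Y\leftarrow X_m$. By Lemma 1, the only further candidates for associations are $\{X_1,Y\}$ and $\{X_m,Y\}$. Both pairs are independent by (P1) and (M3). Rule ii) applies by (M1).

**Example 2 and Proposition 1.** The distribution is the stack of $\mathrm{Par}(\{X,U,Y\})$ and $\mathrm{Par}(\{Z,U,Y\})$. By (P1), these triples are the only associations. Both DAGs are Markov by (P2) and SGS-minimal by Lemma 1. Each edge lies in one of the triples, which gives 2-adjacency faithfulness. No node has two disjoint blocks, so collider and orientation faithfulness hold vacuously.

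Every Markov DAG has at least two edges in each triple, and the triples share only the pair $\{U,Y\}$. Thus the sparsest ones have three edges, with $U$ or $Y$ as the common head.

**Example 3.** The distribution is the stack of the five stated parity layers. By (P1), their five sets are the only associations, and $X\perp Z\mid\{U,W,Y\}$. The disjoint pairs of blocks of $Y$ are $\{W\},\{X,U\}$ and $\{W\},\{Z,U\}$. Each pair forms an association with $Y$, so the assumptions of Corollary 2 hold for $k=2$.

### S.2 Proofs

**Proof of Lemma 1.** Let $\mathbf A$ be an association, and let $Y$ be its last node in a topological order of a Markov DAG. If some other $X\in\mathbf A$ is not a parent of $Y$, then (1), decomposition and weak union give

$$Y\perp X\mid(\mathrm{Pa}(Y)\cup\mathbf A)\setminus\{X,Y\},$$

a contradiction.

Conversely, suppose that $X\perp Z\mid\mathbf S$ with $X,Z\in\mathbf A$ and $\mathbf S\supseteq\mathbf A\setminus\{X,Z\}$. Order the nodes as $\mathbf S,X,Z$, followed by the rest. By (1), $P$ is Markov to the complete DAG of this order without $X\to Z$. In that DAG, $\mathbf A$ has no head. ∎

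**Proof of Lemma 2.** Suppose that $Y$ is last. Let $X$ be the last node of $\mathbf C$, and choose $Z$ as in Definition 3. Then $Z$ precedes $X$ and is not its parent, so $X\perp Z\mid(\mathrm{Pa}(X)\cup\mathbf C)\setminus\{X,Z\}$. This conditioning set omits $Y$, which contradicts Definition 3. ∎

**Lemma 3.** *A system of vetoes has a feasible order if and only if $\mathrm{core}(\emptyset)=\emptyset$. In that case:*

*(a) The set $\mathrm{core}(\mathbf R)$ is an initial segment of a feasible order. It is contained in every initial segment of a feasible order that contains $\mathbf R$. In particular, it does not depend on the order of deletions.*

*(b) Any two feasible orders are connected through feasible orders by swaps of consecutive nodes.*

**Proof.** An order $\pi$ is feasible exactly when each $Y$ is removable from $\mathrm{Pre}_\pi(Y)\cup\{Y\}$. A removable node stays removable when other nodes are deleted. If peeling deletes all nodes, the reversed deletion order is therefore feasible.

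Now let $\pi$ be feasible, let $\mathbf U\supseteq\mathbf R$ be an initial segment of $\pi$, and let $\mathbf W$ be any output of Algorithm 1. If $\mathbf W\not\subseteq\mathbf U$, the $\pi$-last node of $\mathbf W$ lies outside $\mathbf R$ and is removable from $\mathbf W$, which is impossible. So $\mathbf W\subseteq\mathbf U$. The case $\mathbf U=\mathbf R=\emptyset$ completes the first claim. Listing $\mathbf W$ according to $\pi$, followed by the deleted nodes in reverse, gives a feasible order. This proves (a).

For (b), let $Y$ be the last node of the second order. It is removable from every set containing it, so moving it step by step to the end of the first order preserves feasibility. Continue by induction on $\mathbf V\setminus\{Y\}$. ∎

**Proof of Theorem 1.** Let $G$ be consistent and let $\pi$ be any of its topological orders. Then $G\subseteq K_\pi$, and Lemma 1 gives $L_\pi\subseteq G$. In particular, the last node of each listed association is adjacent in $K$ to its other nodes, so $\pi$ respects the vetoes i). It respects the vetoes ii) by Lemma 2. Thus every topological order of a consistent DAG is feasible.

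Let $Q$ be the stack of $\mathrm{Par}(\mathbf A)$ for all listed associations and $\mathrm{Med}(\mathbf A,\mathbf B,Y)$ for all listed mediations. It is strictly positive, and it satisfies the evidence by (P1) and (M1). Take a feasible $\pi$. Every listed association has a head in $L_\pi$. The two heads in a listed mediation are not both $Y$, since $Y$ is not last in $\mathbf A\cup\mathbf B$. By (P2) and (M2), $Q$ is Markov to $L_\pi$, and hence to every DAG between $L_\pi$ and $K_\pi$. This proves (a) and (b). The vetoes i) ensure $L_\pi\subseteq K_\pi$, so both of these DAGs are consistent.

For (c), the set $\mathrm{An}_G(\mathbf R)$ is an initial segment of some topological order of $G$. If $G$ is consistent, Lemma 3(a) gives $\mathrm{core}(\mathbf R)\subseteq\mathrm{An}_G(\mathbf R)$. Conversely, choose a feasible $\pi$ with initial segment $\mathrm{core}(\mathbf R)$. This segment contains all ancestors of $\mathbf R$ in $L_\pi$. ∎

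**Proof of Theorem 2.** The family $\mathcal A$ determines all blocks of size at most $k$, and therefore $K$ and the vetoes.

Let $G$ be $k$-consistent with topological order $\pi$. As above, $L_\pi\subseteq G\subseteq K_\pi$ and $\pi$ respects the vetoes i). If two disjoint blocks of $Y$ of size at most $k$ precede $Y$, they consist of parents of $Y$ by Lemma 1. Their union with $Y$ is then an association by collider faithfulness. So $\pi$ respects the vetoes iii).

Let $Q$ be the stack of $\mathrm{Par}(\mathbf A)$ for $\mathbf A\in\mathcal A$. Every member of $\mathcal A$ is an association of $Q$. Conversely, let $\mathbf D$ be an association of $Q$ and take distinct $X,Z\in\mathbf D$. By (P1), some $\mathbf A\in\mathcal A$ satisfies $\{X,Z\}\subseteq\mathbf A\subseteq\mathbf D$. Hence $X$ and $Z$ are dependent in $P$ given every set containing $\mathbf D\setminus\{X,Z\}$. So $\mathbf D$ is an association of $P$, and $\mathcal A^{(k)}(Q)=\mathcal A$.

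Now let $L_\pi\subseteq G\subseteq K_\pi$ with $\pi$ feasible. Then $(G,Q)$ satisfies CMC by (P2), adjacency faithfulness by the definition of $K$, and collider faithfulness by the vetoes iii). Part (c) follows as before. ∎

**Proof of Corollary 1.** Arrows and blanket memberships persist when edges are added. They hold in some consistent DAG exactly when they hold in $K_\pi$ for some feasible $\pi$. They hold in all consistent DAGs exactly when they hold in $L_\pi$ for every feasible $\pi$.

By Lemma 3(a), a feasible order with $Y$ after all of $\mathbf R$ exists if and only if $Y\notin\mathrm{core}(\mathbf R)$. This gives items 1 and 3. The added vetoes in item 2 say that $L_\pi$ lacks $X\to Y$. For item 4, the nodes $X,T$ both lie in the family of $Y$ in $L_\pi$ exactly when $Y$ is the last node of some $\mathbf A\ni X$ and some $\mathbf B\ni T$ in $\mathcal A$. The added vetoes exclude precisely this event. In all cases there are $O(n|\mathcal A|^2)$ vetoes. ∎

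**Proof of Corollary 2.** The true DAG is $k$-consistent, and the bounds are the intersection and the union of the blankets of all $k$-consistent DAGs. A node that shares a member of $\mathcal A$ with $T$ lies in $\mathrm{MB}^-(T)$ by Lemma 1. This covers parents and children by adjacency faithfulness, and spouses by the additional hypothesis. ∎

The next two proofs use one observation. Let $X$ immediately precede $Y$ in a topological order of a Markov DAG, and let $\mathbf U$ be the set of nodes before both. Let $\mathbf R\subseteq\mathbf U$ contain all their parents in $\mathbf U$. By (1), weak union and contraction, $\{X,Y\}\perp\mathbf U\mid\mathbf R$. Hence

$$Y\perp\mathbf U\mid\mathbf R\qquad\text{and}\qquad X\perp\mathbf U\mid\mathbf R\cup\{Y\}. \tag{3}$$

**Proof of Theorem 3.** By condition 1, no atom contains a smaller association. Removing any node from an atom thus leaves a block of that node, and $K=K^{(k)}$ joins exactly the pairs inside atoms. By condition 2, distinct atoms share at most one node.

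Let $S_\pi\subseteq L_\pi$ have arrows into the last node of each atom from its other nodes. For a topological order $\pi$ of $G$, Lemma 1 and the hypothesis on parents give $G=S_\pi$. In particular, $G$ is $k$-consistent. Every Markov DAG has at least $|\mathbf A|-1$ edges inside each atom $\mathbf A$, and no edge lies in two atoms. So $G$ has the fewest edges.

By Lemma 3(b), it remains to consider feasible orders $\pi,\sigma$ that differ by a swap of consecutive nodes, with $X$ before $Y$ in $\pi$. We assume that $P$ is Markov to $S_\pi$ and show that it is Markov to $S_\sigma$. The two DAGs agree unless some atom $\mathbf A$ contains $X$ and has last node $Y$ in $\pi$. Such an atom is unique, and only the conditions (1) for $X$ and $Y$ change.

Let $\mathbf B$ be another atom whose last node is $X$ or $Y$. In one of the two orders, $\mathbf A$ and $\mathbf B$ have the same last node. By the vetoes iii), $\mathbf A\cup\mathbf B$ is an association. Its last node is $Y$ in $\pi$ and $X$ in $\sigma$. By the vetoes i), both $X$ and $Y$ are adjacent in $K$ to every node of $\mathbf B\setminus\mathbf A$.

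*Case $|\mathbf A|\ge3$.* Condition 2 excludes any such $\mathbf B$, so (3) holds with $\mathbf R=\mathbf A\setminus\{X,Y\}$. Condition 1 gives $Y\perp\mathbf R$, and contraction gives $Y\perp\mathbf U$. In $S_\sigma$, the node $Y$ has no parents and $X$ has parents $\mathbf R\cup\{Y\}$. Thus (1) holds.

*Case $\mathbf A=\{X,Y\}$.* The node of $\mathbf A$ outside $\mathbf B$ is adjacent to all of $\mathbf B$, so $|\mathbf B|=2$ by condition 2. Write $\mathbf B\setminus\mathbf A=\{Z\}$. An atom with at least three nodes that contains $X$ and $Z$ would omit their common neighbour $Y$, against condition 2. So $\{X,Z\}$ is an atom, and likewise $\{Y,Z\}$. Hence $X$ and $Y$ have the same set $\mathbf R$ of parents in $\mathbf U$, and (3) is condition (1) for $S_\sigma$.

Every $k$-consistent DAG contains $S_\pi$ for some feasible $\pi$, so the rule is exact. ∎

**Proof of Theorem 4.** If $P$ is Markov to $L_\pi$, then (2) follows from (1).

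Conversely, assume (2). By hypothesis, $P$ is Markov to $K_\pi$ for some feasible $\pi$. Let a feasible $\sigma$ arise by swapping consecutive nodes, with $X$ before $Y$ in $\pi$. If they are not adjacent in $K$, then $K_\sigma=K_\pi$. Otherwise, (3) holds with $\mathbf R=\mathbf U\cap(N(X)\cup N(Y))$. The statements (2) for $\sigma$ include

$$Y\perp\mathbf R\mid\mathrm{Pa}_{L_\sigma}(Y),\qquad X\perp\mathbf R\cup\{Y\}\mid\mathrm{Pa}_{L_\sigma}(X).$$

These parent sets lie in $\mathbf R$ and $\mathbf R\cup\{Y\}$, respectively. Contraction with (3) yields the conditions (1) for $X$ and $Y$ in $L_\sigma$, and weak union yields them in $K_\sigma$. The conditions for other nodes are the same in $K_\pi$ and $K_\sigma$.

By Lemma 3(b), $P$ is Markov to $K_\pi$ for all feasible $\pi$. Contraction with the statements (2) for $X=Y$ shows that it is Markov to every such $L_\pi$, which is exactness.

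To list the statements, fix $X,Y$ and put $\mathbf D=(N(X)\cup N(Y))\setminus\{Y\}$. Statement (2) depends only on $\mathbf R=\mathrm{Pre}_\pi(Y)\cap\mathbf D$, for which there are at most $4^\Delta$ candidates. Let $\mathbf W=\mathrm{core}(\mathbf R\cup\{Y\})$. A candidate occurs if and only if $\mathbf W\cap\mathbf D=\mathbf R$ and $Y$ is removable from $\mathbf W$. Necessity follows from $\mathbf W\subseteq\mathrm{Pre}_\pi(Y)\cup\{Y\}$. For sufficiency, delete $Y$ from $\mathbf W$ and finish peeling. ∎

### S.3 Proof of Theorem 5

Satisfiability is NP-complete for formulas in which every clause has three distinct variables and every variable occurs in at most four clauses (Tovey, 1984). Take such a formula with $r$ variables and $m$ clauses.

**Nodes and basic sets.** Variable $i$ has *literals* $T_i,F_i$, *guards* $B_i,D_i$ and a *key* $H_i$. Clause $j$ has nodes $Q_j,U_j$ and *ports* $X_{j1},X_{j2},X_{j3}$. The remaining nodes are $Z_0,\dots,Z_{2r}$, $Q_0$ and $E$. List the guards as $W_1,\dots,W_{2r}$. The *basic sets* are

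1. $\{\ell,B_i,H_i\}$ and $\{\ell,D_i,H_i\}$ for $\ell\in\{T_i,F_i\}$;
2. $\{X_{jt},\ell,H_i\}$, where $\ell\in\{T_i,F_i\}$ is the $t$-th literal of clause $j$;
3. $\{Q_j,X_{j1},U_j\}$ and $\{U_j,X_{j2},X_{j3}\}$;
4. $\{Q_{j-1},Q_j\}$ for $1\le j\le m$;
5. $\{Z_{s-1},Z_s\}$ and $\{W_s,Z_s\}$ for $1\le s\le2r$;
6. the *query* $\{Z_{2r},Q_0,E\}$.

We call $\{Z_{s-1},W_s,Z_s\}$ a *collider set*. We will show that $E$ is the head of the query in all admissible DAGs if and only if the formula is unsatisfiable.

**The distribution.** Let $P$ be the stack of

- a parity layer for every basic set and every collider set;
- a mediation layer for every two basic sets that meet in exactly one node, except for the two sets of type 5 with the same $s$;
- a *switch layer* for every variable.

For the switch layer, let $p(a,b,d)=\frac18(1+\frac12ab)(1+\frac12ad)$ on signs, with marginal $p(b,d)=\frac14(1+\frac14bd)$. Draw $(a,b,c,d)$ from $p(a,b,d)\,p(c,b,d)/p(b,d)$, and draw independent uniform signs $h,h'$. Set

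$$T_i=ah,\qquad F_i=ch',\qquad H_i=(h,h'),\qquad B_i=b,\qquad D_i=d.$$

In this layer, the pair of guards is independent of the key, and it is independent of the pair of literals. Each single literal is independent of the key. We also have $b\perp d\mid a$, $b\perp d\mid c$ and $a\perp c\mid\{b,d\}$, while $b\not\perp d$. This gives two properties.

- **(S1)** The guards are dependent given any set that omits $H_i$ or omits both literals.
- **(S2)** The layer is Markov to the DAG with arrows from $F_i,H_i$ to both guards and from $B_i,D_i,H_i$ to $T_i$. The same holds with the literals exchanged.

All layers are strictly positive and have at most five nodes, and each node lies in boundedly many layers. Independence queries can thus be answered in polynomial time, layer by layer.

**Two kinds of Markov DAGs.** For each variable, call one literal *late* and the other *early*. For each clause, choose one port. Assign heads as follows.

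- A set of type 1 is headed by its literal if that literal is late, and by its guard otherwise.
- A set of type 2 is headed by its literal.
- If $X_{j1}$ is chosen, the two sets of type 3 are headed by $X_{j1}$ and $U_j$, respectively. Otherwise, they are headed by $U_j$ and the chosen port.
- Sets of types 4 and 5 are headed by $Q_j$ and $Z_s$, respectively.

Draw arrows into each head from the rest of its set. If the query is headed by $E$, then for any choices we obtain a DAG $G_E$ with topological order

> keys, unchosen ports, $Q_0,\dots,Q_m$, the $U_j$, chosen ports, early literals, guards, late literals, $Z_0,\dots,Z_{2r}$, $E$.

If the formula has a satisfying assignment, let the true literals be late and choose ports of true literals. Heading the query by $Q_0$ then gives a DAG $G_Q$ with topological order

> keys, unchosen ports, early literals, guards, $Z_0,\dots,Z_{2r}$, $E$, $Q_0,\dots,Q_m$, the $U_j$, chosen ports, late literals.

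In both DAGs, only literals and the $Z_s$ can head several basic sets, and the sets headed by a literal all contain its key. Hence no mediation layer has both heads at its shared node. By (P2), (M2) and (S2), $P$ is Markov to both DAGs. Since $G_E$ has bounded in-degree, we can write down $P$ as a Bayesian network over $G_E$ in polynomial time.

**Small associations.** We claim that the associations with at most three nodes are exactly the basic sets and the collider sets. These are associations by (P1). Any other one has a head in $G_E$.

An additional pair would therefore lie in a basic triple. Such a pair is independent in the switch layers. It is neither a basic pair nor the symmetric difference of two intersecting basic pairs. So it is also independent in all other layers, by (P1) and (M3).

An additional triple would consist of a literal $\ell$ and two of its parents other than the key. By (P1), (M3) and (S2), two nodes are dependent given all others only if they lie in a basic or collider set, or are the guards of one variable. Ports of the same literal belong to different clauses, so only $\{\ell,B_i,D_i\}$ remains. This set contains no basic or collider set. It also contains no set $\mathbf C$ of a mediation layer, because every such set with at most three nodes includes some $Z_s$ or $Q_j$. Thus $\ell$ is independent of the guards in every layer, which proves the claim.

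Consequently, the blocks of $Y$ of size at most two are the sets $\mathbf A\setminus\{Y\}$ for basic sets $\mathbf A\ni Y$. The graph $K^{(2)}$ joins exactly the pairs inside basic sets and has bounded degree.

**Both DAGs satisfy all five assumptions.** Their edges lie in $K^{(2)}$. Disjoint blocks of parents occur only at the $Z_s$, where they form a collider set with $Z_s$. This gives 2-collider faithfulness and the first part of 2-orientation faithfulness. All other pairs of disjoint blocks have a mediation layer, so (M1) gives the second part. Deleting an arrow leaves a basic set without a head, so Lemma 1 gives SGS-minimality.

Hence, if the formula is satisfiable, $G_Q$ is an admissible DAG in which $E$ does not head the query.

**From a DAG to an assignment.** Conversely, let a DAG satisfy CMC and 2-adjacency faithfulness, and suppose that $E$ does not head the query. Fix a topological order. We repeatedly apply Lemma 2 to two basic sets that meet in one node and whose remaining parts have no edge of $K^{(2)}$ between them. By (M1), the shared node cannot head both.

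Since $Z_{s-1}$ and $W_s$ are not adjacent, each collider set is headed by $Z_s$. In particular, $Z_{2r}$ heads $\{Z_{2r-1},Z_{2r}\}$ and cannot head the query. So $Q_0$ does, and all guards precede $Q_0$. By induction, $Q_j$ heads $\{Q_{j-1},Q_j\}$ for every $j\ge1$.

Therefore $X_{j1}$ or $U_j$ heads $\{Q_j,X_{j1},U_j\}$. In the second case, a port heads $\{U_j,X_{j2},X_{j3}\}$. Either way, some port of clause $j$ comes after $Q_0$ and heads a set of type 3. As the variables of a clause are distinct, Lemma 2 applies again, and this port cannot head its set of type 2. So its literal or its key comes after $Q_0$.

Finally, $B_i$ and $D_i$ are not adjacent. By (1), they are independent given all other predecessors of the later one. By (S1), these predecessors include $H_i$ and at least one of $T_i,F_i$. Thus no key comes after $Q_0$, and at most one literal of each variable does. The literals after $Q_0$ can therefore all be made true, and they satisfy every clause. ∎
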